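# Sample, Expand and Certify: Low-rank Submatrices With Optimal Error and Size Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciaperoni, Gionis and Mannila discover near-rank-1 submatrices by comparing the data with an anchor row and an anchor column, and they bound the resulting error in terms of these anchors. Their bounds can be loose by arbitrarily large factors, and they do not concern the size of the output. We determine the worst-case error up to an absolute constant, for every pair of anchors and every tolerance $\delta\le 1/2$, in the max, Frobenius and spectral norms. We then give a sampling method, for every rank $k$, whose output is at least as large as the largest submatrix within $\epsilon$ of rank $k$ in the max or Frobenius norm. The output meets the same threshold $\epsilon$ once an $\eta$ fraction of its entries is disregarded. For fixed $k$ and $\eta$, the method takes quasi-polynomial time, and near-linear time when the optimum covers a constant fraction of the input.

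## 1 Introduction

A data matrix that is far from low rank may still contain large submatrices that are close to low rank. A method for finding them should answer two questions: how accurate is the approximation of the reported submatrix, and how does its size compare with the best possible?

**Existing guarantees.** The SampleAndExpand method of Ciaperoni, Gionis and Mannila [6] addresses the first question. It selects an anchor row $\mathbf r$ and an anchor column $\mathbf c$. It then extracts, as a maximum-edge biclique, an $n'\times m'$ submatrix $\mathbf X$ in which the ratios to the anchors vary by at most $\delta$.

Let $d_*(\mathbf X)$ be the distance from $\mathbf X$ to the matrices of rank at most 1 in the norm $*$. The main theorem of [6] gives

$$d_{\max}(\mathbf X)\le\delta\min\{g_{\max}(\mathbf r),g_{\max}(\mathbf c)\},\tag{1}$$

$$d_2(\mathbf X)\le d_F(\mathbf X)\le\delta\min\Big\{\sqrt{(n'-1)g_F(\mathbf r)},\sqrt{(m'-1)g_F(\mathbf c)}\Big\},\tag{2}$$

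where

$$g_{\max}(\mathbf x)=\frac{\max_i|x_i|^3}{2\min_i x_i^2},\qquad g_F(\mathbf x)=\frac{\sum_{i<j}x_i^2x_j^2}{\|\mathbf x\|_2^2}.$$

The theorem leaves the second question open, and the biclique step can take exponential time.

**Our approach.** Each term in (1) and (2) uses only one anchor. We use both at once, and we build the approximation from the row and the column where the anchors are largest. To guarantee size, we change the expansion phase. Every row and column selects its best fit to a small seed, and a second sample reduces the infinitely many factorizations of the seed to a short list.

**Our contributions.**

- We strengthen (1) and (2) for every $\delta$. For $\delta\le1/2$, we show that the worst-case error lies between $\delta\|\mathbf M\|_*/31$ and $3\delta\|\mathbf M\|_*$ in all three norms, where $\mathbf M$ is an explicit matrix formed from the anchors (Theorem 1).
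- We attain the optimal size for every rank, with no increase in the rank or the error threshold, except on an $\eta$ fraction of the entries. No biclique computation is needed (Theorem 2).
- Under complexity assumptions, we show that the exceptional entries are unavoidable and that, for a prescribed shape, the quasi-polynomial exponent has the right order (Section 6.3).

**Roadmap.** Sections 2 and 3 cover earlier work and tools. Section 4 states the problems, Section 5 describes the algorithms, and Section 6 gives their guarantees. Section 7 lists open questions. The proofs are in the appendix.

## 2 Related Work

**Low-rank matrix approximation.** Optimal approximation in the max norm is NP-hard already for rank 1 [12]. Recent approximation schemes treat entrywise $\ell_p$ norms of a whole matrix [1]. Goreinov and Tyrtyshnikov [15] showed that the cross approximation on a maximum-volume pivot is within a factor $(k+1)^2$ of optimal in the max norm; see [20] for recent refinements. Our choice of pivot is inspired by theirs. Trying all pivots and extracting a maximum-edge biclique for each would attain the optimal size, but with error $(k+1)^2\epsilon$ and an NP-hard step.

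**Local low-rank matrix approximation.** The closest work is [6]. Doan and Vavasis [9] analyze a convex relaxation on planted instances, and practical methods are given in [8,19]. Melkman and Shaham [17] use sampling to find rank-1 co-clusters under a relative-error criterion. For binary data, Mishra, Ron and Swaminathan [18] find an almost complete bipartite subgraph nearly as large as the largest biclique. We carry their relaxation over to noisy real matrices of any rank. Barman [3] gives a related quasi-polynomial scheme for dense subgraphs.

**Dense constraint satisfaction.** Guessing a solution on a sample and extending it is a classical technique for finite domains [2,14]. Cohen-Addad et al. [7] handle real domains with algebraic solvers, in order to match as many entries of a whole matrix as possible exactly. Semialgebraic and sampling methods have since been used to fit Euclidean distances [10,11]. Our second method belongs to this line of work. It must also select the submatrix, tolerate noise, and be accurate relative to a submatrix that may be very small. Counting the behaviors of a procedure through signs of polynomials follows Goldberg and Jerrum [13].

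## 3 Preliminaries

**Notation and basic definitions.** The input is an $n\times m$ matrix $\mathbf D$. The size $|\mathbf X|$ of a submatrix is its number of entries. The symbol $*$ ranges over the max, Frobenius and spectral norms, written $\max$, $F$ and $2$. All three are *monotone*: if $|A_{ij}|\le B_{ij}$ for all $i,j$, then $\|\mathbf A\|_*\le\|\mathbf B\|_*$.

Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. By the Eckart–Young theorem, the truncated SVD is an optimal low-rank approximation in the Frobenius and spectral norms. In statements about running time, all inputs are rationals of bit length at most $\tau$.

**Signs of polynomials.** We use the following standard result [4, Chapters 7 and 13].

**Fact 1.** *Any $N$ real polynomials of degree at most $\Delta$ in $\ell$ variables realize at most $(2N\Delta)^{O(\ell)}$ sign vectors in $\{-,0,+\}^N$. For integer coefficients of bit length $\tau$, one algebraic point for each realized sign vector can be computed in total time $(2N\Delta)^{O(\ell)}\tau^{O(1)}$. The sign of a further such polynomial at one of these points can be computed within the same bound.*

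**Sampling.** A *trace* of a set family on a sample is the intersection of one of its sets with the sample.

**Fact 2.** *Suppose a family of subsets of a finite probability space has at most $\Pi(t)$ traces on any $t$ points.*

*(a) [21] For $s\ge2/\xi^2$ independent samples, the probability that the frequency of some set differs from its measure by more than $\xi$ is at most $4\Pi(2s)e^{-\xi^2s/8}$.*

*(b) [5] For $P\ge8/\gamma$ independent samples, the probability that some set of measure greater than $\gamma$ contains no sample is at most $2\Pi(2P)2^{-\gamma P/2}$.*

## 4 Problem Formulation

**Certifying a near-rank-1 submatrix.** Let $\mathbf X\in\mathbb R^{n'\times m'}$ with $n',m'\ge2$, and number its rows and columns from 0. Row 0 is the anchor row $\mathbf r$ and column 0 is the anchor column $\mathbf c$, so $c_0=r_0$. The anchors have no zero entries, as the ratios require.

We call $\mathbf X$ *$\delta$-admissible* if

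$$\Big|\frac{X_{ij}}{r_j}-\frac{X_{ij'}}{r_{j'}}\Big|\le\delta\quad\text{and}\quad\Big|\frac{X_{ij}}{c_i}-\frac{X_{i'j}}{c_{i'}}\Big|\le\delta\qquad\text{for all }i,i',j,j'.$$

These are exactly the matrices that the rank-1 expansion of [6] can return. The anchor row and column of its indicator matrix are all ones, so a maximum-edge biclique contains them and passes both ratio tests. Conversely, expanding an admissible input from the anchor $(0,0)$ returns the whole input.

**Problem 1 (Worst-case error).** Given $\mathbf c$, $\mathbf r$ and $\delta$, determine the supremum $e_*(\mathbf c,\mathbf r,\delta)$ of $d_*(\mathbf X)$ over the $\delta$-admissible matrices with these anchors.

**Searching for a near-rank-$k$ submatrix.** Fix $k\ge1$, $\epsilon\ge0$ and $*\in\{\max,F\}$. A submatrix $\mathbf X$ is *feasible* if $\|\mathbf X-\hat{\mathbf X}\|_*\le\epsilon$ for some $\hat{\mathbf X}$ of rank at most $k$. Let $\mathrm{OPT}$ be the largest size of a feasible submatrix. Attaining it is NP-hard, even for $k=1$ and $\epsilon=0$ [6,9].

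We call $\mathbf X$ *$\eta$-feasible* if the same inequality holds after at most $\lceil\eta|\mathbf X|\rceil$ entries of $\mathbf X-\hat{\mathbf X}$ are set to zero.

**Problem 2 (Optimal size with few exceptions).** Given $\mathbf D$, $k$, $\epsilon$ and $\eta\in(0,1/2]$, find an $\eta$-feasible submatrix of size at least $\mathrm{OPT}$, together with its approximation.

## 5 Algorithms

### 5.1 Approximating a Near-rank-1 Submatrix

For Problem 1, we leave the search of [6] unchanged and replace only the approximation. Choose $p$ maximizing $|c_p|$ and $q$ maximizing $|r_q|$, and set

$$\hat X_{ij}=\frac{X_{iq}X_{pj}}{X_{pq}}.\tag{3}$$

This approximation consists of one actual row and one actual column of $\mathbf X$, and its factors are found in $O(n'+m')$ operations.

### 5.2 Recovering a Near-rank-$k$ Submatrix

We first prescribe the shape $a\times b$ of the output and put $\rho=ab/(nm)$. A *solution* consists of a set $\mathcal R$ of $a$ rows, a set $\mathcal C$ of $b$ columns, and vectors $\mathbf u_i,\mathbf v_j\in\mathbb R^k$ for these rows and columns. Its *score* is

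$$\frac1{ab}\sum_{i\in\mathcal R,\,j\in\mathcal C}\varphi\big(|D_{ij}-\mathbf u_i^T\mathbf v_j|\big),\qquad\varphi(x)=\sum_{l=1}^{L}\omega_l\,\mathbf 1[x\le t_l].\tag{4}$$

Here $\omega_l,t_l\ge0$ are rational and $\sum_l\omega_l=1$. For the max norm we use $\varphi(x)=\mathbf 1[x\le\epsilon]$. For the Frobenius norm we use a truncated quadratic, rounded to steps (Lemma 4).

**Best responses.** Given pairs $(\mathbf w_h,y_h)\in\mathbb R^k\times\mathbb R$ for $h=1,\dots,s$, we wish to maximize

$$G(\mathbf v)=\frac1s\sum_h\varphi(|y_h-\mathbf w_h^T\mathbf v|).$$

A *pattern* selects $g\le k$ of the $2sL$ equations $\mathbf w_h^T\mathbf v=y_h\pm t_l$ and $g$ of the coordinates. It sets the other coordinates to zero. If the resulting $g\times g$ system is nonsingular, its solution is a *basic point*. The empty pattern gives $\mathbf v=\mathbf 0$.

The *response* is the basic point of largest $G$, with ties broken by a fixed order on patterns. Its value of $G$ is its *merit*.

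The response maximizes $G$ over all of $\mathbb R^k$. Indeed, the inequalities $|y_h-\mathbf w_h^T\mathbf v|\le t_l$ satisfied by a maximizer define a nonempty polyhedron of maximizers. A minimal face of this polyhedron is the solution set of at most $k$ independent boundary equations, and therefore contains a basic point.

**Initialization.** A *seed* consists of rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$, drawn independently and uniformly. A *guess* $\theta=(\theta_1,\dots,\theta_s)\in(\mathbb R^k)^s$ proposes a vector for each seed row.

**Expansion.** A seed and a guess are expanded in three steps.

1. Every column $j$ receives the response $\mathbf v_j$ to the pairs $(\theta_h,D_{i_h,j})$.
2. Every row $i$ receives the response $\mathbf u_i$ to the pairs $(\mathbf v_{j_h},D_{i,j_h})$.
3. The $a$ rows and $b$ columns of highest merit are kept, with ties broken by index.

The *record* of $\theta$ at an entry $(i,j)$ of $\mathbf D$ consists of the merit of row $i$, the merit of column $j$, and $\varphi(|D_{ij}-\mathbf u_i^T\mathbf v_j|)$.

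**Lemma 1.** *For a fixed seed and entry, the record of $\theta$ is determined by the signs of $K=(2sL)^{O(k^2)}$ explicitly computable polynomials in $\theta$, each of degree at most $2k^2$.*

We try one guess for each way these signs can behave on a few random entries. Given an accuracy $\zeta\in(0,1)$, set

$$\xi=\frac{\zeta}{11},\quad\gamma=\xi\rho,\quad\Lambda=\ln\frac{2kL}{\gamma},\quad s=\Big\lceil\frac{C_1k\Lambda}{\xi^2}\Big\rceil,\quad P=\Big\lceil\frac{C_2k^3s\Lambda}{\gamma}\Big\rceil,$$

where first $C_1$ and then $C_2$ are sufficiently large absolute constants.

> **Algorithm 1.** Finding a solution of shape $a\times b$.
>
> Repeat the following $\lceil9\rho^{-s}\rceil$ times.
>
> 1. Draw a seed and, independently, $P$ uniform entries of $\mathbf D$, called *probes*.
> 2. Collect the polynomials of Lemma 1 for all probes.
> 3. Using Fact 1, compute one guess for each realized sign vector.
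> 4. Expand each guess and compute its score.
>
> Return the solution of highest score.

## 6 Analysis

### 6.1 Approximation Error Guarantees

For $i,j\ge1$, define

$$\lambda_i=\min\Big\{1,\frac{\max_{i'\ne i}|c_{i'}|}{|c_i|}\Big\},\qquad\mu_j=\min\Big\{1,\frac{\max_{j'\ne j}|r_{j'}|}{|r_j|}\Big\},$$

where the maxima include the index 0. At most one $\lambda_i$ and one $\mu_j$ differ from 1. Let $\mathbf M$ be the $(n'-1)\times(m'-1)$ matrix with entries

$$M_{ij}=\lambda_i\mu_j\min\{|c_i|,|r_j|\}.$$

Finally, let $h(\mathbf x)=\max_J\|\mathbf x_J\|_2^2\|\mathbf x_{J^c}\|_2^2/\|\mathbf x\|_2^2$, where $J$ ranges over sets of coordinates.

**Theorem 1.** *Let $\mathbf X$ be $\delta$-admissible with anchors $\mathbf c$ and $\mathbf r$.*

*(a) For every $\delta>0$,*

$$d_{\max}(\mathbf X)\le\frac\delta2\min\{\|\mathbf r\|_\infty,\|\mathbf c\|_\infty\},$$

$$d_2(\mathbf X)\le d_F(\mathbf X)\le\delta\min\Big\{\sqrt{(n'-1)h(\mathbf r)},\sqrt{(m'-1)h(\mathbf c)}\Big\}.$$

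*(b) If $\delta\le1/2$, the approximation (3) satisfies $\|\mathbf X-\hat{\mathbf X}\|_*\le3\delta\|\mathbf M\|_*$ in all three norms simultaneously.*

*(c) For every pair of anchors, every $\delta\le1/2$ and each of the three norms,*

$$\frac{\delta}{31}\|\mathbf M\|_*\le e_*(\mathbf c,\mathbf r,\delta)\le3\delta\|\mathbf M\|_*.$$

Part (a) implies (1) and (2). It removes the factor $(\max_i|x_i|/\min_i|x_i|)^2$ from $g_{\max}$. Also, $h\le g_F$, with strict inequality for vectors of length at least 3, because $h$ counts only the pairs separated by $J$.

Part (c) solves Problem 1 up to a constant. For no pair of anchors can a bound in terms of $\mathbf c$, $\mathbf r$ and $\delta$ improve on (b) by more than a factor of 93. The range $\delta\le1/2$ includes all tolerances in the experiments of [6].

The gain is unbounded in every norm. For example, take $\mathbf c=\mathbf r=(1,1,1/N,\dots,1/N)\in\mathbb R^N$ with $N\ge3$. Then (1) gives $\delta N^2/2$, and the bound in (2) is at least $\delta\sqrt{(N-1)/3}$. Since $\|\mathbf M\|_F\le\sqrt2$, part (b) gives less than $5\delta$ in all three norms.

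The theorem also shows how to set the tolerance. Discarding non-anchor rows or columns cannot increase any remaining entry of $\mathbf M$. We may thus compute $\mathbf M$ from the full anchors in $\mathbf D$, and $\delta=\min\{1/2,\epsilon/(3\|\mathbf M\|_*)\}$ ensures error at most $\epsilon$.

### 6.2 Probabilistic Analysis

The next two results hold for every input matrix. The probabilities refer only to the samples drawn by the algorithm.

**Proposition 1.** *With probability at least $0.9$, Algorithm 1 returns a solution whose score is within $\zeta$ of the best score for the shape $a\times b$. It takes time $\exp(O(k^4\zeta^{-2}\Lambda^2))\cdot nm\cdot\mathrm{poly}(\tau,\log nm)$.*

Running Algorithm 1 on a geometric grid of shapes, largest first, solves Problem 2.

**Theorem 2.** *Let $*\in\{\max,F\}$ and $\rho^\star=\mathrm{OPT}/(nm)$. There is a randomized algorithm, not given $\rho^\star$, that with probability at least $0.9$ returns an $\eta$-feasible submatrix of size at least $\mathrm{OPT}$, together with its approximation of rank at most $k$, in time*

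$$\exp\Big(O\Big(\frac{k^4}{\eta^4}\log^2\frac{2k}{\eta\rho^\star}\Big)\Big)\cdot nm\cdot\mathrm{poly}(\tau,\log nm).$$

*For the max norm, $\eta^4$ can be replaced by $\eta^2$.*

Unlike (1) and (2), the error guarantee does not depend on the magnitude of the data. The approximation is returned in factored form, with real algebraic entries.

### 6.3 Computational Complexity

Fix $k$ and $\eta$. The time in Theorem 2 is near-linear for constant $\rho^\star$, polynomial for $\rho^\star\ge\exp(-\sqrt{\log nm})$, and quasi-polynomial always. Achieving this last bound with no exceptional entries would solve the NP-hard problem of Section 4, and so would place NP in randomized quasi-polynomial time.

For a prescribed shape, the squared logarithm is also needed. The *Strongish Planted Clique Hypothesis* [16] states that, for some $\beta\in(0,1/2)$, no algorithm running in time $N^{o(\log N)}$ both accepts $G(N,1/2)$ with a planted $\lceil N^\beta\rceil$-clique with probability at least $2/3$ and accepts $G(N,1/2)$ with probability at most $1/3$.

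**Proposition 2.** *Assume this hypothesis, and let $k=1$, $\epsilon=0$ and $\eta=1/10$. No algorithm running in time $\exp(o(\log^2(1/\rho)))\,\mathrm{poly}(nm)$ finds, with probability $0.9$, an $\eta$-feasible $a\times b$ submatrix and its approximation whenever a feasible $a\times b$ submatrix exists.*

## 7 Conclusion

We have determined, up to a constant, the error that the ratio tests of SampleAndExpand certify. We have also shown that sampling can reach the optimal size at the original error threshold if a small fraction of entries is exempt. The first result applies directly to the existing method. The second is theoretical: its constants are large, and we have not implemented it.

It remains open to find the exact constants in Theorem 1(c), to characterize the error for large $\delta$, and to extend Theorem 2 to the spectral norm.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

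Scaling $\mathbf X$ and changing the signs of rows or columns preserve admissibility, and they affect both sides of each bound equally. We may therefore assume that $\mathbf c,\mathbf r>0$ and $c_0=r_0=1$.

**Bounds for every tolerance.** Fix a row $i$. Its ratios $y_j=X_{ij}/r_j$ lie in an interval $[\alpha,\alpha+\delta]$. Approximating the row by $(\alpha+\delta/2)\mathbf r$ gives error at most $\delta r_j/2$ in column $j$.

For the Frobenius norm, project the row onto $\mathbf r$. By Lagrange's identity, as used in [6], the squared error is

$$\frac1{\|\mathbf r\|_2^2}\sum_{j<l}r_j^2r_l^2(y_j-y_l)^2.$$

This is convex in $\mathbf y$, so its maximum over $[\alpha,\alpha+\delta]^{m'}$ is attained at a vertex and equals $\delta^2h(\mathbf r)$. Row 0 has no error. Summing over the other rows, and repeating both arguments for the columns, proves (a).

**Upper bound from both anchors.** Let $Y_{ij}=X_{ij}/(c_ir_j)$. Row 0 and column 0 of $\mathbf Y$ are all ones. Entries in row $i$ differ by at most $\delta/c_i$, and entries in column $j$ differ by at most $\delta/r_j$.

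Column $q$ contains a 1, and its entries differ by at most $\delta/r_q\le1/2$. They are therefore all at least $1/2$, so (3) is well defined and $0<Y_{iq}/Y_{pq}\le2$. Likewise, $0<Y_{pj}/Y_{pq}\le2$.

The residual $\mathbf E=\mathbf X-\hat{\mathbf X}$ vanishes on row $p$ and column $q$, and

$$\frac{E_{ij}}{c_ir_j}=(Y_{ij}-Y_{iq})+\frac{Y_{iq}}{Y_{pq}}(Y_{pq}-Y_{pj}).\tag{5}$$

For $i\ne p$, put $\bar\imath=i$ if $i\ne0$, and $\bar\imath=p$ if $i=0$. This maps the rows other than $p$ bijectively onto $\{1,\dots,n'-1\}$, and it has two properties.

- Entries in row $i$ of $\mathbf Y$ differ by at most $\delta/c_{\bar\imath}$. For $i=0$ this holds because the row is constant.
- We have $c_i\le\lambda_{\bar\imath}c_{\bar\imath}$, because $\lambda_i=1$ for $i\notin\{0,p\}$, and $\lambda_p\ge c_0/c_p$ if $p\ne0$.

Define $\bar\jmath$ for $j\ne q$ in the same way. The absolute value of (5) is at most $\delta/c_{\bar\imath}+2\delta/c_p\le3\delta/c_{\bar\imath}$. By symmetry, it is also at most $3\delta/r_{\bar\jmath}$. Hence

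$$|E_{ij}|\le\frac{3\delta\,c_ir_j}{\max\{c_{\bar\imath},r_{\bar\jmath}\}}\le3\delta M_{\bar\imath\bar\jmath}.$$

Monotonicity and invariance under permutations give (b) and the upper bound in (c).

**Lower bound from one row.** Write $e_*=e_*(\mathbf c,\mathbf r,\delta)$, and put $W_{ij}=\min\{c_i,r_j\}$ for $i,j\ge1$. Consider $\mathbf X=\mathbf c\mathbf r^T+\mathbf Z$, where $\mathbf Z$ vanishes on row 0 and column 0. This matrix has the required anchors. It is admissible if $|Z_{ij}|\le\delta W_{ij}/2$ for all $i,j\ge1$, and also if $0\le Z_{ij}\le\delta W_{ij}$ for all $i,j\ge1$.

Fix $i\ge1$, and choose $i'\ne i$ with $c_{i'}$ largest, so that $c_{i'}\ge1$. Let $\mathbf Z$ be supported on row $i$ and on a set $J$ of at least two columns. Denote this part of the row by $\mathbf z$, and assume $|z_j|\le\delta W_{ij}/2$ for $j\ge1$. In particular, $\|\mathbf z\|_2\le\|\mathbf r_J\|_2/4$.

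The submatrix $\mathbf A$ on $\{i,i'\}\times J$ has rows $c_i\mathbf r_J+\mathbf z$ and $c_{i'}\mathbf r_J$. Let $\mathbf z^\perp$ be the component of $\mathbf z$ orthogonal to $\mathbf r_J$. The product of the singular values of $\mathbf A$ is the area spanned by its rows, so

$$\sigma_1(\mathbf A)\sigma_2(\mathbf A)=c_{i'}\|\mathbf r_J\|_2\|\mathbf z^\perp\|_2.$$

Moreover, $\sigma_1(\mathbf A)\le(c_i+c_{i'}+\frac14)\|\mathbf r_J\|_2\le\frac94\max\{c_i,c_{i'}\}\|\mathbf r_J\|_2$. Therefore

$$\sigma_2(\mathbf A)\ge\tfrac49\lambda_i\|\mathbf z^\perp\|_2.\tag{6}$$

For $j\ge1$, choose $j'\ne j$ with $r_{j'}$ largest. Whenever $j,j'\in J$,

$$1-\frac{r_j^2}{\|\mathbf r_J\|_2^2}\ge\frac{r_{j'}^2}{r_j^2+r_{j'}^2}\ge\frac{\mu_j^2}2.\tag{7}$$

First take $J=\{j,j'\}$, with $z_j=\delta W_{ij}/2$ and $z_{j'}=0$. Then (6) and (7) give $\sigma_2(\mathbf A)\ge\frac{\sqrt2}9\delta M_{ij}\ge\delta M_{ij}/7$. The spectral norm of a $2\times2$ matrix is at most twice its max norm, so $d_{\max}(\mathbf X)\ge\sigma_2(\mathbf A)/2$. Thus $e_{\max}\ge\delta\|\mathbf M\|_{\max}/14$, which proves (c) for the max norm.

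Next let $J$ contain all columns, and take $z_j=\pm\delta W_{ij}/2$ for $j\ge1$, with independent uniform signs. By (7),

$$\mathbb E\|\mathbf z^\perp\|_2^2=\sum_{j\ge1}z_j^2\Big(1-\frac{r_j^2}{\|\mathbf r\|_2^2}\Big)\ge\frac{\delta^2}8\sum_{j\ge1}\mu_j^2W_{ij}^2.$$

Some choice of signs reaches this expectation. Since $\sigma_2(\mathbf X)\ge\sigma_2(\mathbf A)$, inequality (6) yields

$$e_F\ge e_2\ge\frac\delta7\|\mathbf M_{i,:}\|_2.\tag{8}$$

The same bound holds for every column of $\mathbf M$.

**Lower bound from the remaining entries.** Let $*\in\{F,2\}$, and order the non-anchor indices so that $c_1\ge c_2\ge\cdots$ and $r_1\ge r_2\ge\cdots$. Let $\mathbf B=(W_{ij})_{i,j\ge3}$. We claim that

$$e_*\ge\frac\delta3\|\mathbf B\|_*.\tag{9}$$

We may assume that $\mathbf B$ is nonempty. For $i,j\ge1$, put $Z_{ij}=\delta W_{ij}$ if $i\equiv j\pmod3$, and $Z_{ij}=0$ otherwise. Up to permutations and the zero row and column, $\mathbf Z$ is block diagonal with blocks $\delta\mathbf W^{(t)}$, where

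$$\mathbf W^{(t)}=(W_{t+3g,\,t+3l})_{g,l\ge0},\qquad t=1,2,3.$$

The entries of $\mathbf W$ are nonincreasing in both indices. Hence $\|\mathbf W^{(t)}\|_*\ge\|\mathbf W^{(3)}\|_*$ for each $t$, and

$$\|\mathbf B\|_*\le\|\mathbf W^{(3)}\otimes\mathbf 1_{3\times3}\|_*=3\|\mathbf W^{(3)}\|_*.$$

If $\hat{\mathbf X}$ has rank at most 1, then $\mathbf X-\hat{\mathbf X}$ differs from $\mathbf Z$ by a matrix of rank at most 2. Deleting the two largest singular values of $\mathbf Z$ leaves all singular values of at least one block. By the Eckart–Young theorem, $\|\mathbf X-\hat{\mathbf X}\|_*\ge\delta\|\mathbf W^{(3)}\|_*$, which proves (9).

Outside its first two rows and first two columns, $\mathbf M$ is entrywise at most $\mathbf B$. The triangle inequality, (8) and (9) now give $\delta\|\mathbf M\|_*\le(4\cdot7+3)e_*=31e_*$. ∎

### A.2 Proof of Lemma 1

Fix an entry $(i,j)$, and let $T=\{j,j_1,\dots,j_s\}$. There are $B=(2sL)^{O(k)}$ patterns.

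**Columns.** Consider a column $j'\in T$ and a pattern. By Cramer's rule, the basic point is $\mathbf f(\theta)/f_0(\theta)$, where $f_0$ is the determinant and all degrees are at most $k$. Include the polynomials

$$f_0\qquad\text{and}\qquad\theta_h^T\mathbf f-(D_{i_h,j'}\pm t_l)f_0\quad\text{for all }h,l.$$

Do this for all $j'\in T$ and all patterns. The signs show which patterns are nonsingular and which inequalities each basic point satisfies. They therefore determine the selected pattern and the merit of each column in $T$.

**The row.** A pattern for row $i$ involves at most $k$ seed columns. Consider every assignment of column patterns to these columns. Multiplying each equation by the corresponding $f_0$ gives a system whose coefficients have degree at most $k$. The basic point of the row is then $\mathbf f'/f_0'$, where $f_0'$ is the determinant and all degrees are at most $k^2$. Include

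$$f_0'\qquad\text{and}\qquad\mathbf f'^T\mathbf f-(D_{i,j'}\pm t_l)f_0'f_0$$

for every $l$, every $j'\in T$, and every pattern of $j'$, with basic point $\mathbf f/f_0$.

The column signs identify the patterns actually selected, and these have $f_0\ne0$. The corresponding row polynomials determine the selected pattern and the merit of row $i$, as well as $\varphi(|D_{ij}-\mathbf u_i^T\mathbf v_j|)$.

In total there are $O(s^2LB^{k+2})$ polynomials, of degree at most $k^2+k$. Each involves $O(k^2)$ input numbers, so its coefficients have bit length $\mathrm{poly}(k,\tau)$ after denominators are cleared. ∎

### A.3 Proof of Proposition 1

We first show that a round of responses loses little score, and then that agreement on the probes is enough.

**Lemma 2.** *Fix a solution $(\mathcal R,\mathcal C,\mathbf u,\mathbf v)$, and draw $i_1,\dots,i_s$ independently and uniformly from $\mathcal R$. Give every column $j$ of $\mathbf D$ its response to the pairs $(\mathbf u_{i_h},D_{i_h,j})$, and replace $\mathcal C$ by the $b$ columns of highest merit. With probability at least $3/4$, the score decreases by at most $4\xi$. The same holds with rows and columns exchanged.*

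*Proof.* Let $F_j(\mathbf v)=\frac1a\sum_{i\in\mathcal R}\varphi(|D_{ij}-\mathbf u_i^T\mathbf v|)$, and let $G_j(\mathbf v)$ be the corresponding sample average. Call $j$ *bad* if $\sup_{\mathbf v}|F_j(\mathbf v)-G_j(\mathbf v)|>\xi$.

For fixed $j$ and $l$, consider the sets $\{i\in\mathcal R:|D_{ij}-\mathbf u_i^T\mathbf v|\le t_l\}$ as $\mathbf v$ varies. Their traces on $2s$ rows are determined by the signs of $4s$ affine functions of $\mathbf v$. Facts 1 and 2(a), with a union bound over $l$, give

$$\Pr(j\text{ is bad})\le4L(2s)^{O(k)}e^{-\xi^2s/8}\le\xi\rho/4.$$

By Markov's inequality, with probability at least $3/4$ there are at most $\xi\rho m\le\xi b$ bad columns. In that event, for any $b$ columns and any vectors assigned to them, the averages of $F_j$ and of $G_j$ differ by at most $2\xi$. The new columns and vectors maximize the average of $G_j$. Their average of $F_j$, which is the new score, is thus at least the old score minus $4\xi$. ∎

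**Lemma 3.** *Fix a seed and a guess $\theta^\star$. With probability at least $3/4$ over the probes, every guess with the same records as $\theta^\star$ at all probes expands to a solution whose score is at least that of $\theta^\star$ minus $3\xi$.*

*Proof.* Let $U(\theta)$ be the set of entries of $\mathbf D$ at which the records of $\theta$ and $\theta^\star$ differ. By Lemma 1 and Fact 1, these sets have at most $(2PKk)^{O(ks)}$ traces on $2P$ entries. The logarithm of this number is $O(k^3s\Lambda+ks\log C_2)$, whereas $\gamma P\ge C_2k^3s\Lambda$. By Fact 2(b), with probability at least $3/4$, every $U(\theta)$ that contains no probe has at most $\gamma nm$ entries.

Consider such a $\theta$. A row whose merit differs under $\theta$ and $\theta^\star$ lies entirely in $U(\theta)$, so there are at most $\gamma n$ such rows. Changing one merit replaces at most one of the $a$ selected rows. Hence at most $\gamma n$ of the rows selected by $\theta^\star$ are lost, and similarly at most $\gamma m$ of the columns.

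At most $\gamma nb+\gamma ma+\gamma nm\le3\xi ab$ terms of the sum in (4) are therefore lost or changed. All terms lie in $[0,1]$, which proves the claim. ∎

**Success probability.** The score takes finitely many values, so an optimal solution $(\mathcal R^\star,\mathcal C^\star,\mathbf u^\star,\mathbf v^\star)$ exists. We expose the samples of one repetition in order.

1. With probability $(a/n)^s$, all seed rows lie in $\mathcal R^\star$. Conditionally, they are independent and uniform there. Put $\theta_h^\star=\mathbf u^\star_{i_h}$. By Lemma 2, with probability at least $3/4$, the columns $\mathcal C$ and vectors $\mathbf v_j$ selected by $\theta^\star$ lose at most $4\xi$ when paired with $(\mathcal R^\star,\mathbf u^\star)$.
2. Neither $\mathcal C$ nor the vectors $\mathbf v_j$ depend on the seed columns. These all lie in $\mathcal C$ with probability $(b/m)^s$. By Lemma 2, with conditional probability at least $3/4$, the row responses lose at most another $4\xi$.
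3. The algorithm tries a guess with the same sign vector as $\theta^\star$, and hence with the same records at the probes. By Lemma 3, with probability at least $3/4$, this guess loses at most another $3\xi$.

One repetition thus comes within $11\xi=\zeta$ of the optimum with probability at least $(3/4)^3\rho^s\ge\rho^s/3$. All repetitions fail with probability at most $e^{-3}<0.1$.

**Running time.** There are $\exp(O(s\Lambda))$ repetitions. By Fact 1, each produces $\exp(O(k^3s\Lambda))$ guesses in time $\exp(O(k^3s\Lambda))\tau^{O(1)}$. Expanding and scoring a guess requires at most $Knm$ sign evaluations, followed by sorting and summation. Since $k^3s\Lambda=O(k^4\zeta^{-2}\Lambda^2)$, the stated bound follows. ∎

### A.4 Proof of Theorem 2

We first translate feasibility into scores.

**Lemma 4.** *For each shape and each $*\in\{\max,F\}$, one can compute a function $\varphi$ as in (4) with $L=O(\eta^{-2})$, a level $\kappa$, and an accuracy $\zeta\ge\eta^2/16$ such that:*

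*(i) every feasible submatrix of that shape admits a solution of score at least $\kappa$;*

*(ii) every solution of score at least $\kappa-\zeta$ is $\eta$-feasible, with $\hat X_{ij}=\mathbf u_i^T\mathbf v_j$.*

*For the max norm, one can take $\zeta=\eta$.*

*Proof.* For the max norm, and for either norm when $\epsilon=0$, take $\varphi(x)=\mathbf 1[x\le\epsilon]$, $\kappa=1$ and $\zeta=\eta$.

For the Frobenius norm with $\epsilon>0$, choose an integer power of two $t$ such that $\nu=\epsilon^2/(t^2ab)$ lies in $[\eta/8,\eta/2]$. Put $L=\lceil32/\eta^2\rceil$, $\zeta=\eta^2/16$, $\kappa=1-\nu-2/L$, and

$$\varphi(x)=\sum_{l=0}^{L-1}\frac{2l+1}{L^2}\,\mathbf 1\Big[x\le\frac{lt}L\Big]=1-\min\Big\{1,\frac{\lceil Lx/t\rceil}L\Big\}^2.$$

With $\psi(x)=\min\{1,x^2/t^2\}$, we have $\psi\le1-\varphi\le\psi+2/L$. For a feasible submatrix, the mean of $\psi$ over the absolute residuals is at most $\nu$. This proves (i).

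If the score is at least $\kappa-\zeta$, the mean of $\psi$ is at most

$$\nu+2/L+\zeta\le\nu+\eta^2/8\le(1+\eta)\nu\le\eta.$$

Thus at most $\eta ab$ residuals have absolute value $t$ or more. Setting the $\lceil\eta ab\rceil$ residuals of largest absolute value to zero removes all of these. It also removes at least an $\eta$ fraction of the sum of $\psi$. The remaining squared residuals therefore sum to at most $t^2(1-\eta)(1+\eta)\nu ab\le\epsilon^2$, which proves (ii). ∎

**Searching over shapes.** Put $\eta'=\eta/3$. Consider the shapes with $a=\lceil(1-\eta')^gn\rceil$ and $b=\lceil(1-\eta')^lm\rceil$, for integers $g,l\ge0$. There are $O(\eta^{-2}\log^2(2nm))$ distinct shapes. For each, define

$$a^+=\min\{n,\lfloor a/(1-\eta')\rfloor\},\qquad b^+=\min\{m,\lfloor b/(1-\eta')\rfloor\}.$$

Process the shapes in decreasing order of $a^+b^+$. For each, run Algorithm 1 with the parameters that Lemma 4 gives for $\eta'$. Stop at the first solution of score at least $\kappa-\zeta$. Enlarge it to shape $a^+\times b^+$ with arbitrary rows and columns, whose vectors are set to zero.

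The enlargement adds at most $2\eta'a^+b^+$ entries. Declaring them all exceptional gives at most $\lceil\eta'ab\rceil+(a^+b^+-ab)\le\lceil\eta a^+b^+\rceil$ exceptions. The output is therefore $\eta$-feasible.

**Size and time.** Let an optimal feasible submatrix have shape $a^\star\times b^\star$. The grid contains a shape with

$$(1-\eta')a^\star\le a\le a^\star,\qquad(1-\eta')b^\star\le b\le b^\star.$$

For this shape, $a^+b^+\ge\mathrm{OPT}$. Every $a\times b$ submatrix of the optimum is feasible. By Lemma 4(i) and Proposition 1, the search stops at this shape or earlier with probability at least $0.9$.

In that event, the output has size at least $\mathrm{OPT}$. Moreover, every shape processed satisfies $ab\ge(1-\eta')^2\mathrm{OPT}\ge\mathrm{OPT}/2$, so $\rho\ge\rho^\star/2$ in every call. Summing the time bound of Proposition 1 over the shapes proves the theorem. ∎

### A.5 Proof of Proposition 2

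Given a graph on $N$ vertices, let $\mathbf D$ have entries $+1$ on the edges and the diagonal, and $-1$ elsewhere. Put $a=b=\lceil N^\beta\rceil$. Run the supposed algorithm up to its time bound, which is $N^{o(\log N)}$, and reject if it returns no solution.

Let $x_i,y_j\in\{\pm1\}$ be the signs of the returned factors, with zero counted as positive. Accept if

$$\sum_{i\in\mathcal R,\,j\in\mathcal C}x_iy_jD_{ij}\ge a+a^2/2.$$

A planted clique gives a feasible submatrix. With probability at least $0.9$, the sum is then at least $a^2-2\lceil a^2/10\rceil$, so we accept when $N$ is large.

For $G(N,1/2)$, fix $\mathcal R$, $\mathcal C$ and the signs. The diagonal contributes at most $a$. The rest is a weighted sum of independent uniform signs whose squared weights sum to at most $2a^2$. By Hoeffding's inequality, it reaches $a^2/2$ with probability at most $e^{-a^2/16}$. A union bound over at most $(2N)^{2a}$ choices shows that we accept with probability $o(1)$. This contradicts the hypothesis. ∎
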